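\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,hcentering]{geometry}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\nd}{\mathsf{d\mkern-1.0mu{l}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Scenario Trees over Long Horizons}\\ Controlled Lyapunov Exponents and Optimal Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

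\begin{document}
\maketitle

\begin{abstract}
Multistage stochastic programs are solved on scenario trees, and the nested distance between tree and process bounds the error. The standard estimates multiply the error of each stage by the Lipschitz constants of all later transitions. For an expanding process they call for $\exp(cT^2)$ scenarios over $T$ stages. We ask how many are really needed.

For smooth Markov processes on a compact space, subject to non-degeneracy conditions, we find the logarithm of the minimal number of scenarios, uniformly in the horizon and the accuracy. It is governed by the best moment Lyapunov exponents $\lambda(p)$ that non-anticipative perturbations of the $k$-dimensional noise can achieve. There is a phase transition. If $\lambda(0)<0$, one finite Markov chain attains a given accuracy per stage for all horizons. If $\lambda(0)>0$, every tree needs $\exp\bigl((\frac k2\lambda(0)+o(1))T^2\bigr)$ scenarios, and this happens for processes that mix exponentially fast. The lower bound also applies to trees that only reproduce the optimal values of Lipschitz programs. Stage-wise quantization with explicit new branching numbers attains it.
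\end{abstract}

\noindent\textbf{Classification:} 90C15, 60J05, 37H15, 49Q22

\section{Introduction and Mathematical Setting}

The size of the scenario tree limits what can be computed in multistage stochastic programming \citep{SDR}. The nested distance \citep{Pflug2009,PP2012} certifies a tree for all programs with Lipschitz costs at once. A basic question is how many scenarios such a tree must have, and at which stages it should branch.

Building on \citet{Mirkov}, \citet[Proposition~1.13]{PP2026} give a sufficient answer. For $T$ stages, accuracy $\delta$, and $k$-dimensional transition kernels with Lipschitz constant $\kappa\ge1$, their branching numbers satisfy
\begin{equation}\label{eq:old}
\log n_t=k\Bigl((T-t)\log\kappa+\log\frac T\delta\Bigr)+O(1).
\end{equation}
For fixed $T$, the dependence on $\delta$ is optimal by classical quantization theory \citep{GrafLuschgy}. For large $T$ and $\kappa>1$, however, the first term dominates and the tree has $\exp(cT^2)$ leaves. In the ordinary Wasserstein distance, $\exp(O(T\log T))$ paths suffice for any bounded process. So the first term is either an artifact of the estimate or a cost of non-anticipativity.

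This paper shows that both cases occur, and identifies the quantity that separates them. The optimal branching numbers are, to leading order,
\begin{equation}\label{eq:new}
\log n_t\approx k\inf_{0<p\le1}\Bigl((T-t)\,\lambda(p)^++\frac1p\log\frac T\delta\Bigr),
\end{equation}
where $\lambda(p)$ is the optimal growth rate in a linear control problem. Theorem~\ref{thm:main} gives the precise statement, with a matching lower bound for trees of arbitrary shape.

The closest lower bounds we know are those of \citet{HeYuan}. They treat diffusions on a fixed time interval and show that unstable flows can make adapted quantization slower than classical quantization. Lyapunov exponents are familiar from data-rate bounds for state estimation \citep{KawanYuksel}. For scalar systems, \citet{RanadeSahai} study optimally controlled moment exponents under the name of control capacity. That moment exponents govern the separation of nearby trajectories of an uncontrolled flow is due to \citet{BaxendaleStroock}. Our upper bound uses a method from the theory of mixing, in which a stabilizing control is turned into a coupling \citep{Hairer,Shirikyan}. Here the control has to be non-anticipative, and the main work is to prove that no tree can do better.

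The rest of this section states the results. Section~\ref{sec:upper} constructs the trees and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:irr} verifies its hypotheses for irreducible processes and solves an example.

\subsection{Processes, trees and programs}

The state space $(\Xi,d)$ is a compact convex set in $\R^m$ with non-empty interior, or a flat $m$-dimensional torus. We scale it to have diameter at most~$1$. The noise space $\Omega$ is $[0,1]^k$ or $\R^k/\mathbb Z^k$, with $k\ge1$. The process is
\[
\xi_t=F(\xi_{t-1},\omega_t),\qquad t=1,\dots,T,
\]
where $F\colon\Xi\times\Omega\to\Xi$ is $C^1$, the $\omega_t$ are independent and uniform, and $\xi_0$ is deterministic. We write $P$ for its law and $P(\cdot\mid x)$ for its kernel. We assume throughout:
\begin{itemize}
\item[(A1)] There is $c>0$ with $d\bigl(F(x,\omega),F(x,\omega')\bigr)\ge c\dist(\omega,\omega')$ for all $x,\omega,\omega'$.
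\item[(A2)] The trajectories from any two states can be brought arbitrarily close at a common time by a suitable choice of their two noise sequences.
\end{itemize}
By (A1), the kernels are $k$-dimensional, and $\xi$ and $\omega$ generate the same filtration.

A \emph{tree} $\tilde P$ is a finite rooted tree with all leaves at stage $T$, transition probabilities $\tilde P(\cdot\mid\nu)$, and a value $y(\nu)\in\Xi$ at each node $\nu$. The root carries $\xi_0$. The branching may vary from node to node. Let $\nu_0,\dots,\nu_T$ be the random path of nodes.

\begin{definition}[Nested distance]
A coupling of two Markov processes is \emph{nested} if, given the joint past, each makes its next step according to its own kernel. The nested distance $\nd(P,\tilde P)$ is the minimum of $\E\sum_{t=1}^Td\bigl(\xi_t,y(\nu_t)\bigr)$ over the nested couplings of $\xi$ and $\nu$.
\end{definition}

A \emph{Lipschitz program} is a problem
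\begin{equation}\label{eq:program}
\minimize\ \E f(\xi,\zeta)\quad\text{over non-anticipative policies }\zeta=(\zeta_1,\dots,\zeta_T)\in\mathcal X.
\end{equation}
Here $\mathcal X$ is a compact subset of a product of $T$ metric spaces, and $f$ is continuous and $1$-Lipschitz in $\xi$ for the distance $\sum_td(\xi_t,\xi_t')$. The optimal values under $P$ and $\tilde P$ differ by at most $\nd(P,\tilde P)$, cf.\ \citet{PP2012}. Indeed, a nested coupling turns a policy for one process into a randomized policy for the other, and by backward induction randomization does not lower the value.

Let $N(T,\delta)$ be the least number of leaves of a tree with $\nd(P,\tilde P)\le\delta$. Let $N^{\rm val}(T,\delta)$ be the least number of leaves of a tree that reproduces the value of every Lipschitz program within $\delta$. Thus $N^{\rm val}\le N$.

Constants $c,C>0$ may change from line to line. They depend on $F$ and on auxiliary parameters that have been fixed, but never on $T$, $\delta$, the starting states or the tree.

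\subsection{Controlled Lyapunov exponents}

Put $A=\partial_xF$ and $B=\partial_\omega F$, and let $A_t,B_t$ be their values at $(\xi_{t-1},\omega_t)$. If the initial state $x$ is perturbed in direction $h$ and the noise in directions $u_t$, then to first order the state is perturbed by
\begin{equation}\label{eq:linear}
h_t=A_th_{t-1}+B_tu_t,\qquad h_0=h.
\end{equation}
A \emph{control} is a sequence of bounded Borel functions $u_t=u_t(\omega_1,\dots,\omega_t)\in\R^k$. We write $\|X\|_p=(\E|X|^p)^{1/p}$ for $p\ne0$, and $\|X\|_0=\exp\E\log|X|$.

\begin{definition}[Controlled Lyapunov exponent]
Let $g_n(p,x,h)$ be the infimum of $\|h_n\|_p$ over all controls. Let $\overline g_n(p)$ and $\underline g_n(p)$ be its supremum and infimum over $x\in\Xi$ and $|h|=1$. The controlled Lyapunov exponent of order $p\in[0,1]$ is
\[
\lambda(p)\coloneqq\inf_{n\ge1}\frac1n\log\overline g_n(p)\in[-\infty,\infty).
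\]
\end{definition}

The function $\lambda$ is non-decreasing. Moreover, $g_n$ is the infimum over controls and $\varepsilon>0$ of the continuous functions $(p,x,h)\mapsto\||h_n|+\varepsilon\|_p$. Hence $\lambda$ is upper semicontinuous, and therefore right-continuous.

If $k=m$, the control $u_1=-B_1^{-1}A_1h$ gives $\lambda\equiv-\infty$. For $k<m$, our lower bound uses two further conditions.
\begin{itemize}
\item[(A3)] There are $\alpha\in(0,1]$, $r_0>0$ and $C$ such that
\[
\E\dist\bigl(F(x,\omega),F(x',\Omega)\bigr)^{-\alpha}\le C\,d(x,x')^{-\alpha}\quad\text{whenever }0<d(x,x')\le r_0.
\]
\item[(A4)] $\frac1n\log\underline g_n(p)\to\lambda(p)$ for every $p\in[0,1]$.
\end{itemize}
Condition (A3) is a transversality condition on the supports of neighboring kernels. Condition (A4) says that all directions grow at the same rate. Theorem~\ref{thm:irr} derives (A4) from (A3), mixing and irreducibility, and shows that irreducibility is automatic when $k=m-1$.

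\subsection{The minimal number of leaves}

For $\eta\in\R$ set
\[
\ell\coloneqq\log\frac T\delta,\qquad
b_n^\eta\coloneqq\inf_{0<p\le1}\Bigl(n\bigl(\lambda(p)+\eta\bigr)^++\frac\ell p\Bigr),\qquad
S^\eta\coloneqq\sum_{n=0}^{T-1}b_n^\eta .
\]
We use the two constructions of \citet{PP2026}. In the \emph{quantized tree}, the children of a node $\nu$ at stage $t-1$ form a best approximation of $P(\cdot\mid y(\nu))$ by at most $n_t$ points in the Wasserstein distance $w_1$. In the \emph{random tree}, they are $n_t$ independent samples from this kernel, with equal weights.

\begin{theorem}[Minimal number of scenarios]\label{thm:main}
For every $\eta\in(0,1)$ there is $\delta_0\in(0,1)$ such that the following holds for all $T\ge1$ and all $\xi_0$.
\begin{itemize}
\item[\rm(i)] If $\delta\le\delta_0T$, the quantized tree with
\begin{equation}\label{eq:branch}
n_t=\bigl\lfloor\exp\bigl((1+\eta)\,k\,b^\eta_{T-t}\bigr)\bigr\rfloor
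\end{equation}
satisfies $\nd(P,\tilde P)\le\delta$. For $k\ge2$, the random tree with these branching numbers satisfies $\E\nd(P,\tilde P)\le\delta$. In particular,
\[
\log N^{\rm val}(T,\delta)\le\log N(T,\delta)\le(1+\eta)\,k\,S^{\eta}.
\]
\item[\rm(ii)] Suppose that $\lambda(1)\le0$, or that {\rm(A3)} and {\rm(A4)} hold. Then
\begin{align*}
\log N(T,\delta)&\ge(1-\eta)\,k\,S^{-\eta}&&\text{if }\delta\le\delta_0T,\\
\log N^{\rm val}(T,\delta)&\ge(1-\eta)\,k\,S^{-\eta}&&\text{if }\delta\le\delta_0.
\end{align*}
\end{itemize}
\end{theorem}

\begin{corollary}[Phase transition]\label{cor:phase}
Assume the hypothesis of Theorem~\ref{thm:main}{\rm(ii)}, fix $\delta>0$, and let $T\to\infty$.
\begin{itemize}
\item[\rm(a)] If $\lambda(0)>0$, then $\log N(T,\delta)\sim\frac k2\lambda(0)\,T^2$.
\item[\rm(b)] If $\lambda(0)<0$ and $\lambda$ has at most one zero, then
\[
\log N(T,\delta)\sim\frac k{p_*}\,T\log T,\qquad p_*\coloneqq\sup\{p\in[0,1]\colon\lambda(p)<0\}.
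\]
\end{itemize}
The same constants are obtained for $N^{\rm val}$ if $\delta\to0$ after $T\to\infty$.
\end{corollary}

\begin{proof}
In case (a), $b_n^{-\eta}\ge n(\lambda(0)-\eta)$ and $b_n^\eta\le n(\lambda(p)+\eta)+\ell/p$. Sum over $n$, let $T\to\infty$, and then let $p,\eta\to0$.

In case (b), $b_n^\eta\le\ell/p$ for $p<p_*$ and small $\eta$. Always $b_n^{-\eta}\ge\ell$, which settles the case $p_*=1$. If $p_*<p\le1$ and $0<\eta<\lambda(p)$, then $b_n^{-\eta}\ge\min\{\ell/p,\,n(\lambda(p)-\eta)\}$. This minimum is $\ell/p$ for all but $O(\log T)$ values of $n$. Let $\eta\to0$ and $p\to p_*$.
\end{proof}

\begin{remark}[Comparison with Lipschitz bounds]
For $k=m$ we have $b_n^{\pm\eta}=\ell$, so the first term of \eqref{eq:old} can be dropped however large $\kappa$ is. In case (b) with $p_*<1$, the branching numbers are roughly $(T/\delta)^{k/p_*}$, as if the noise had dimension $k/p_*$. In case (a), they decrease geometrically from the root, by the factor $e^{k\lambda(0)}$ per stage to leading order.

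The lower bound applies to every realization of a random tree. In particular, the dimension-free count in \citet[Proposition~2.3]{PP2026} cannot hold for $k>2$. Its derivation omits the second sample-size condition of their Theorem~2.2.
\end{remark}

\section{Quantized and random trees}\label{sec:upper}

Write $w(\cdot,\cdot\,;\rho)$ for the optimal transport cost with ground cost $\rho$. Define continuous metrics on $\Xi$ by
\[
\rho_0=d,\qquad\rho_{n+1}(x,x')=d(x,x')+w\bigl(P(\cdot\mid x),P(\cdot\mid x');\rho_n\bigr).
\]
By backward induction, $\rho_n(x,x')$ is the minimum of $\E\sum_{t=0}^nd(\xi_t,\xi_t')$ over the nested couplings of two copies of the process started at $x$ and $x'$. The next estimate replaces the product of Lipschitz constants.

\begin{proposition}[H\"older stability]\label{prop:holder}
Let $p\in(0,1)$, $\gamma>\lambda(p)$ and $\gamma\ne0$. Then
\[
\rho_n(x,x')\le C\,e^{np\gamma^+}d(x,x')^p\qquad\text{for all }n,x,x'.
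\]
\end{proposition}

\begin{proof}
Choose $L$ and $\gamma'<\gamma$ with $\overline g_L(p)<e^{\gamma'L}$. For every $x$ and every unit vector $h$, some control achieves $\E|h_L|^p<e^{p\gamma'L}$. By approximation in $L^1$ we may take each $u_t$ smooth, with compact support in the interior of $\Omega^t$. The same control works in a neighborhood of $(x,h)$, so finitely many controls suffice.

Let $x'=x+\varepsilon h$ with $\varepsilon$ small. Given the past, the map $\omega_t\mapsto\omega_t+\varepsilon u_t(\omega_1,\dots,\omega_t)$ is a diffeomorphism of $\Omega$ with Jacobian $1+O(\varepsilon)$. A maximal coupling gives a variable $\omega_t'$ that is uniform given the past and equals $\omega_t+\varepsilon u_t$ except with probability $O(\varepsilon)$. Drive $\xi'$ by $\omega'$. This coupling is nested. If no exception occurs, then $\xi'_t-\xi_t=\varepsilon h_t+o(\varepsilon)$ uniformly for $t\le L$.

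Put $D_t=d(\xi_t,\xi_t')$ and $\theta=e^{p\gamma L}$. Since $p<1$, the exceptions contribute only $O(\varepsilon)=o(\varepsilon^p)$ to $\E D_L^p$. Hence there is $r>0$ such that
\begin{equation}\label{eq:block}
\E D_L^p\le\theta D_0^p\quad\text{and}\quad\E\sum_{t\le L}D_t\le CD_0^p\qquad\text{if }D_0\le r.
\end{equation}

Suppose $\gamma>0$. Divide time into blocks of length $L$. Use the above coupling in blocks that start with $D\le r$, and independent noise in the others. In either case a block increases the expectation of $(D\wedge r)^p$ by at most the factor $\theta>1$, and its expected cost is at most $C(D\wedge r)^p$. Summing over the blocks gives the assertion.

Suppose $\gamma<0$. An \emph{attempt} starts with $D\le r$ and repeats the block coupling until a block ends with $D>r$. By \eqref{eq:block} and $\theta<1$, its total expected cost is at most $CD^p$. By optional stopping, it ends with probability at most $(D/r)^p$. Outside the attempts we use independent noise until $D\le2^{-1/p}r$. By (A2), continuity and compactness, this happens within a fixed number of steps with probability bounded below, so the expected waiting time is bounded. Each attempt that follows a waiting period ends with probability at most $1/2$. Therefore the expected cost over the infinite horizon is bounded for all starting pairs. For $D_0\le r$ it is at most $CD_0^p+C(D_0/r)^p$, which proves the assertion.
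\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For a node $\nu$ at stage $t-1$, let $\mu_\nu$ be the distribution of the values of its children, and put
\[
\mathcal E(\nu)=w\bigl(P(\cdot\mid y(\nu)),\mu_\nu;\rho_{T-t}\bigr).
\]
Consider the process in state $x$ and the tree in node $\nu$ at stage $t$. By backward induction and the triangle inequality for $w(\cdot,\cdot\,;\rho_n)$, their optimal coupling cost over the stages $t,\dots,T$ is at most
\[
\rho_{T-t}\bigl(x,y(\nu)\bigr)+\E_{\tilde P}\Bigl[\,\sum_{s>t}\mathcal E(\nu_{s-1})\Bigm|\nu_t=\nu\Bigr].
\]
At the root this gives
\begin{equation}\label{eq:telescope}
\nd(P,\tilde P)\le\sum_{t=1}^T\E_{\tilde P}\mathcal E(\nu_{t-1}).
\end{equation}
For $(p,\gamma)$ as in Proposition~\ref{prop:holder} and $\nu$ at stage $t-1$, Jensen's inequality gives
\begin{equation}\label{eq:local}
\mathcal E(\nu)\le C\,e^{(T-t)p\gamma^+}\,w_1\bigl(P(\cdot\mid y(\nu)),\mu_\nu\bigr)^p.
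\end{equation}

To keep $C$ uniform we use finitely many pairs. Let $p_i=(1+\eta/4)^{-i}$ for $1\le i\le J$, where $J$ is so large that $(\lambda(p_J)+\eta/2)^+\le(\lambda(0)+\eta)^+$. Choose non-zero $\gamma_i>\lambda(p_i)$ with $\gamma_i^+\le(\lambda(p_i)+\eta/2)^+$. Round $p\in(0,1]$ down to this grid, or up to $p_J$ if $p<p_J$. This shows that for each $n$ there is $i$ with
\begin{equation}\label{eq:grid}
n\gamma_i^++\ell/p_i\le(1+\eta/4)\,b_n^\eta .
\end{equation}

The kernels are uniformly Lipschitz images of the uniform law on $\Omega$. So the quantized tree has $w_1$-error at most $Cn_t^{-1/k}$ at each node. For $k\ge2$, the empirical measure of $n$ uniform points in $\Omega$ has expected $w_1$-error at most $Cn^{-1/k}\log(1+n)$ \citep[Theorem~1]{FournierGuillin}. With \eqref{eq:branch} and $b=b^\eta_{T-t}\ge\ell$, both bounds are at most $Ce^{-(1+\eta/2)b}$. By \eqref{eq:local}, \eqref{eq:grid} and Jensen's inequality, each term of \eqref{eq:telescope} has expectation at most
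\[
C\exp\bigl(-\ell-p_J\eta\ell/4\bigr).
\]
Since $\ell\ge\log(1/\delta_0)$, this is at most $e^{-\ell}=\delta/T$ for small $\delta_0$.
\end{proof}

In practice one often uses a recombining tree, that is, a finite Markov chain whose states carry values in $\Xi$. The sign of $\lambda(0)$ decides whether one such chain can serve all horizons.

\begin{corollary}[Finite Markov chains]\label{cor:lattice}
If $\lambda(0)<0$, then for every $\varepsilon>0$ there is a finite Markov chain with $\nd(P,\tilde P)\le\varepsilon T$ for all $T$. If $\lambda(0)>0$ and {\rm(A3)}, {\rm(A4)} hold, there are $\varepsilon,c>0$ such that every chain with $\nd(P,\tilde P)\le\varepsilon T$ has at least $e^{c(T-1)}$ states.
\end{corollary}

\begin{proof}
If $\lambda(0)<0$, we can take $\gamma<0$ in \eqref{eq:local}. Round each successor state to a fixed finite $s$-net of $\Xi$. Then \eqref{eq:telescope} gives $\nd\le CTs^p$. For the second claim, a chain with $M$ states unfolds to a tree with at most $M^T$ leaves. Apply Theorem~\ref{thm:main}(ii) with $\eta<\lambda(0)$.
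\end{proof}

\section{Arbitrary trees}\label{sec:lower}

The lower bound has two parts. An accurate tree yields a second trajectory that follows $\xi$ closely but carries only $\log N$ units of information about it. On the other hand, a trajectory can only keep following $\xi$ if it is much closer to $\xi$ than the accuracy itself requires.

\subsection{From trees to pursuers}

\begin{definition}[Pursuer]
Let $(\mathcal G_t)$ be a filtration such that $\omega_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. A \emph{pursuer} is an adapted process $\zeta$ with deterministic $\zeta_0$ and $\zeta_t\in F(\zeta_{t-1},\Omega)$. We put $D_t=d(\xi_t,\zeta_t)$ and $Z_t=-\log D_t\in[0,\infty]$.
\end{definition}

Conditionally on $\mathcal G_t$, the continuation of a pursuer is again a pursuer.

\begin{proposition}\label{prop:pursuer}
Suppose that a tree with $N$ leaves either {\rm(a)} satisfies $\nd(P,\tilde P)\le\delta$, or {\rm(b)} reproduces the values of all Lipschitz programs within $\delta$. Then there is a pursuer with
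\begin{equation}\label{eq:count}
\E\sum_{t=1}^TD_t\le3\delta\qquad\text{and}\qquad\E\exp\Bigl(a\sum_{t=1}^TZ_t\Bigr)\le N\,C_a^T\quad\text{for }0<a<k.
\end{equation}
Moreover, for all $r,\varepsilon>0$ there is $\delta_0>0$ such that this pursuer satisfies
\begin{equation}\label{eq:tube}
\Prob\bigl(\max_{t\le T}D_t\le r\bigr)\ge\tfrac14e^{-\varepsilon T},
\end{equation}
provided that $\delta\le\delta_0T$ in case {\rm(a)} and $\delta\le\delta_0$ in case {\rm(b)}.
\end{proposition}

\begin{proof}
By (A1), each kernel gives mass at most $Cs^k$ to a ball of radius $s$. Successive conditioning therefore gives, for every fixed path $(z_t)$,
\begin{equation}\label{eq:fixed}
\E\prod_{t=1}^Td(\xi_t,z_t)^{-a}\le C_a^T .
\end{equation}

\emph{Case (b).} Consider \eqref{eq:program} with the tracking cost $f(\xi,\zeta)=\sum_td(\xi_t,\zeta_t)$. Let $\mathcal X_0$ be the set of trajectories from $\xi_0$ whose noise lies in a finite grid in $\Omega$. If the grid is fine enough, rounding the noise shows that the true value for $\mathcal X_0$ is at most $\delta/2$. The value on the tree is then at most $3\delta/2$.

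An optimal policy on the tree uses a set $\mathcal X_1\subset\mathcal X_0$ of at most $N$ trajectories. The program with feasible set $\mathcal X_1$ has the same value on the tree, so its true value is at most $5\delta/2$. A policy for it with true cost at most $3\delta$ is a pursuer. Summing \eqref{eq:fixed} over $\mathcal X_1$ gives \eqref{eq:count}. Markov's inequality gives \eqref{eq:tube} for $\delta\le r/4$.

\emph{Case (a).} Under an optimal nested coupling, $\nu_t$ is drawn from $\tilde P(\cdot\mid\nu_{t-1})$, and then $\xi_t$ is drawn from some kernel $Q_t(\cdot\mid\xi_1,\dots,\xi_{t-1},\nu_t)$. Put $\zeta_0=\xi_0$ and draw $\zeta_t$ independently from $Q_t(\cdot\mid\zeta_1,\dots,\zeta_{t-1},\nu_t)$. Given the past of all three processes, $\xi_t$ has law $P(\cdot\mid\xi_{t-1})$ and $\zeta_t$ has law $P(\cdot\mid\zeta_{t-1})$. So $\zeta$ is a pursuer, and $\E\sum_tD_t\le2\delta$.

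The paths $\xi$ and $\zeta$ are independent and identically distributed given the leaf $\nu_T$. Integrating \eqref{eq:fixed} against the conditional law of $\zeta$ shows that each leaf contributes at most $C_a^T$ to the second expectation in \eqref{eq:count}.

For \eqref{eq:tube}, partition $\Xi$ into finitely many Borel cells of diameter at most $r$. Label stage $t$ by $0$ if $d(\xi_t,y(\nu_t))\le r/2$, and by the cell of $\xi_t$ otherwise. Label $\zeta$ in the same way. If the two label sequences agree, then $\max_tD_t\le r$. With probability at least $1/2$, the sequence of $\xi$ has at most $4\delta_0T/r$ non-zero labels. For small $\delta_0$ there are at most $e^{\varepsilon T}$ such sequences. Let $q$ be their total conditional probability given $\nu_T$. By the Cauchy--Schwarz inequality, the two sequences agree with probability at least $e^{-\varepsilon T}\E q^2\ge\frac14e^{-\varepsilon T}$.
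\end{proof}

\begin{remark}[Linear programs suffice]
Case (b) uses only tracking programs with finite $\mathcal X$. If the probabilities of the initial segments of paths in $\mathcal X$ are taken as decisions, these become multistage \emph{linear} programs with the same values and Lipschitz constant. So the lower bound for $N^{\rm val}$ already holds for linear programs. It concerns one tree that serves all of them, and does not bound the cost of estimating the value of a single given program.
\end{remark}

\subsection{Linearization}

We assume (A3) in this subsection and the next. On a torus we take $r_0$ smaller than the injectivity radius. Put $I=[-\alpha/2,1]$. We use the following fact for non-negative variables $X_i$ that are uniformly bounded and satisfy $\sup_i\E X_i^{-\alpha}<\infty$:
\begin{equation}\label{eq:ui}
X_i\to X\text{ in law and }p_i\to p\text{ in }I\quad\Longrightarrow\quad\|X_i\|_{p_i}\to\|X\|_p .
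\end{equation}
It holds because the variables $(X_i^{p_i}-1)/p_i$, read as $\log X_i$ when $p_i=0$, are uniformly integrable.

The Bellman operator of \eqref{eq:linear} is
\[
\mathcal B_p\psi(x,h)=\Bigl\|\min_{u\in\R^k}\psi\bigl(F(x,\omega),\,A(x,\omega)h+B(x,\omega)u\bigr)\Bigr\|_p .
\]
It is monotone and commutes with multiplication by positive constants. We call a continuous function $\psi$ a \emph{gauge} if $\psi(x,sh)=|s|\psi(x,h)$ and $\psi(x,h)>0$ for $h\ne0$.

\begin{proposition}\label{prop:bellman}
For $p\in I$, the operator $\mathcal B_p$ maps gauges to gauges. The functions $g_n$ are gauges, jointly continuous in $(p,x,h)$, and $g_{n+1}=\mathcal B_pg_n$. The sequence $\overline g_n(p)$ is submultiplicative and $\underline g_n(p)$ is supermultiplicative. Under {\rm(A4)}, $\lambda$ is finite and continuous, and the convergence in {\rm(A4)} is uniform.
\end{proposition}

\begin{proof}
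Put $x'=x+\varepsilon h$ in (A3) and let $\varepsilon\to0$. Fatou's lemma gives
\begin{equation}\label{eq:transversal}
\E\dist\bigl(A(x,\omega)h,\ \im B(x,\omega)\bigr)^{-\alpha}\le C|h|^{-\alpha},
\end{equation}
first for interior $x$ and then for all $x$. By (A1), $|Bu|\ge c|u|$. So for a gauge $\psi$, the minimum in $\mathcal B_p\psi$ is attained with $|u|\le C|h|$. It is continuous in all variables and lies between $c\dist(Ah,\im B)$ and $C|h|$. By \eqref{eq:transversal} and \eqref{eq:ui}, $\mathcal B_p\psi$ is a gauge, and joint continuity in $p$ is preserved. Borel selections of the minimizers define bounded controls, so dynamic programming gives $g_n=\mathcal B_p^ng_0$.

The two multiplicative inequalities follow from monotonicity. Under (A4), Fekete's lemma shows that $\lambda$ is both an infimum and a supremum of continuous functions, so it is finite and continuous. Finally, monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly.
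\end{proof}

A pursuer may use large or discontinuous corrections. The next result shows that near $\xi$ these gain essentially nothing over the linear problem.

\begin{proposition}\label{prop:linearize}
Fix $L\ge1$. Put $X=D_L/D_0$ if $\max_{t\le L}D_t\le r_0$, and $X=\infty$ otherwise. There are $r\in(0,r_0]$ and $\Theta\ge1$ such that every pursuer with $0<D_0\le r$ satisfies $\E X^{-\alpha}\le C$ and
\[
\|X\wedge\Theta\|_p\ge\tfrac12\,\underline g_L(p)\qquad\text{for all }p\in I.
\]
\end{proposition}

\begin{proof}
Let $H_t=(\zeta_t-\xi_t)/D_0$ as long as $D_0,\dots,D_t\le r_0$, and $H_t=\infty$ afterwards. Then $X=|H_L|$, and (A3) gives
\begin{equation}\label{eq:negative}
\E\bigl[|H_t|^{-\alpha}\mid\mathcal G_{t-1}\bigr]\le C|H_{t-1}|^{-\alpha}.
\end{equation}
This proves the first claim.

Suppose the second fails along a sequence of pursuers with $D_0\to0$, $\Theta\to\infty$ and exponents $p_i\to p$. Regard $H_t$ as a point of the compact space $\R^m\cup\{\infty\}$. Along a subsequence, $\xi_0\to x$, $H_0\to h$ with $|h|=1$, and $(\omega_t,H_t)_{1\le t\le L}$ converges in law. The limit has three properties.
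\begin{enumerate}
\item Each $\omega_t$ is uniform and independent of the variables with smaller index.
\item If $H_{t-1}=\infty$, then $H_t=\infty$ almost surely. Indeed, by \eqref{eq:negative} the open event $\{|H_{t-1}|>R,\ |H_t|<R'\}$ has probability at most $C(R'/R)^\alpha$, also in the limit.
\item If $H_{t-1}$ and $H_t$ are finite, then $H_t\in A_tH_{t-1}+\im B_t$ almost surely. To see this, write $\zeta_t=F(\zeta_{t-1},\omega_t')$ before taking the limit. If $H_{t-1}$ and $H_t$ are bounded, (A1) forces $\dist(\omega_t,\omega_t')=O(D_0)$. Taylor's formula then gives $\dist(H_t-A_tH_{t-1},\im B_t)=o(1)$ uniformly.
\end{enumerate}
Set $g_n(p,x,\infty)=\infty$. By these properties and the Bellman equation, the conditional $p$-mean of $g_{L-t}(p,\xi_t,H_t)$ given the past is at least $g_{L-t+1}(p,\xi_{t-1},H_{t-1})$. Hence the limit satisfies $\|H_L\|_p\ge g_L(p,x,h)\ge\underline g_L(p)>0$.

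On the other hand, \eqref{eq:ui} gives $\||H_L|\wedge\Theta\|_p\le\frac12\underline g_L(p)$ for every fixed $\Theta$. Letting $\Theta\to\infty$ gives a contradiction.
\end{proof}

\subsection{Escape estimate}

The following proposition is a converse to Proposition~\ref{prop:holder}. A pursuer can switch between controls that are optimal for different $p$, and $p\lambda(p)$ is not known to be convex. We deal with this by a test function modeled on the formula of \citet{Hopf} for Hamilton--Jacobi equations.

\begin{proposition}\label{prop:escape}
Assume {\rm(A3)} and {\rm(A4)}. For every $\sigma>0$ there is $c>0$ such that, for all $n\ge0$ and all pursuers with $D_0>0$,
\[
\E\max_{0\le t\le n}D_t\ \ge\ c\,e^{-\sigma n}\min_{0\le p\le1}\bigl(D_0\,e^{n\lambda(p)^+}\bigr)^p .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:bellman}, choose $L$ with $\frac12\underline g_L(p)\ge e^{L(\lambda(p)-\sigma/2)}$ for all $p\in[0,1]$. Take $r$, $\Theta$ and $X$ from Proposition~\ref{prop:linearize}, and put $Y=\log(X\wedge\Theta)$. For $0<D_0\le r$ we have $\E Y^2\le C$ and $\E e^{pY}\ge e^{Lp\lambda(p)-\sigma L/2}$. Since $e^{pY-Y^2/(2R)}\ge e^{pY}-\Theta Y^2/(2R)$, we can fix $R$ so large that
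\begin{equation}\label{eq:tilt}
\E e^{pY-Y^2/(2R)}\ge e^{Lp\lambda(p)-\sigma L}\qquad\text{whenever }\lambda(p)\ge0.
\end{equation}

Let $\Lambda$ be the greatest convex minorant of $p\mapsto p\lambda(p)^+$ on $[0,1]$, and define
\[
\Phi_n(z)=\max_{0\le p\le1}\Bigl(pz-n\Lambda(p)-\frac R2p^2\Bigr).
\]
This function is non-negative and non-decreasing. It is the conjugate of an $R$-strongly convex function. So if $p$ is the maximizer for $\Phi_n(z)$, then
\begin{align}
\Phi_n(z-y)&\le\Phi_n(z)-py+y^2/(2R)\qquad\text{for all }y\in\R,\label{eq:smooth}\\
\Phi_{n+L}(z)&\ge\Phi_n(z)-Lp\lambda(p)^+.\label{eq:time}
\end{align}
With $c=\min\{r,e^{-R/2}\}$, we claim that every pursuer with $D_0>0$ satisfies
\begin{equation}\label{eq:claim}
\E\max_{t\le n}D_t\ge c\exp\bigl(-\sigma n-\Phi_n(Z_0)\bigr),\qquad n=0,L,2L,\dots
\end{equation}
For $n=0$ this follows from $\Phi_0(z)\ge z-R/2$. For $D_0>r$ it follows from $\Phi_n\ge0$.

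Assume \eqref{eq:claim} for $n$. Let $D_0\le r$, and let $p$ be the maximizer for $\Phi_n(Z_0)$. If $\lambda(p)\le0$, then \eqref{eq:time} gives the claim for $n+L$ at once. Otherwise, condition on $\mathcal G_L$. On $\{X<\infty\}$ we have $Z_L\le Z_0-Y$, and we apply the induction hypothesis. On $\{X=\infty\}$ the maximum already exceeds $r_0\ge c$. Using \eqref{eq:smooth}, \eqref{eq:tilt} and \eqref{eq:time} in turn, we obtain
\begin{align*}
\E\max_{t\le n+L}D_t&\ge c\,e^{-\sigma n}\E e^{-\Phi_n(Z_0-Y)}\\
&\ge c\,e^{-\sigma n-\Phi_n(Z_0)}\E e^{pY-Y^2/(2R)}
\ge c\,e^{-\sigma(n+L)-\Phi_{n+L}(Z_0)} .
\end{align*}
This proves \eqref{eq:claim}.

A function and its convex minorant have the same conjugate. Hence $\Phi_n(z)\le\max_p\bigl(pz-np\lambda(p)^+\bigr)$, which gives the assertion when $L$ divides $n$. Rounding a general $n$ down to a multiple of $L$ changes only the constant.
\end{proof}

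\subsection{Counting the leaves}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the pursuer of Proposition~\ref{prop:pursuer}, and put $a=(1-\eta/3)k$. It suffices to prove
\begin{equation}\label{eq:goal}
\log N\ge a(1-\eta/3)\,S^{-\eta}-CT.
\end{equation}
Indeed, $S^{-\eta}\ge T\ell\ge T\log(1/\delta_0)$, so the last term is absorbed when $\delta_0$ is small. By \eqref{eq:count} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log N\ge a\sum_{t=1}^T\E Z_t-CT\qquad\text{and}\qquad\sum_{t=1}^T\E Z_t\ge T(\ell-\log3).
\end{equation}
If $\lambda(1)\le0$, then $S^{-\eta}=T\ell$ and \eqref{eq:goal} follows.

Now assume (A3) and (A4). By continuity, choose $p_0\in(0,1]$ with $\lambda(p_0)\le\eta$ if $\lambda(0)<\eta$, and with $\lambda(p_0)\le\lambda(0)+\eta/2$ otherwise. Put $K=4/(\eta p_0)$.

\emph{Case 1: $T\le K\ell$ or $\lambda(0)<\eta$.} Let $n(t)=\min\{T-t,\lceil K\ell\rceil\}$. We first check that
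\begin{equation}\label{eq:window}
b^0_{n(t)}\ge b^{-\eta}_{T-t}.
\end{equation}
This is clear if $n(t)=T-t$. Otherwise $n(t)\ge K\ell$ and $\lambda(p_0)\le\eta$, so $b^{-\eta}_{T-t}\le\ell/p_0$. For $p$ with $\lambda(p)>\eta$ we have $n(t)\lambda(p)\ge\ell/p_0$. For all other $p$ we have $\ell/p\ge b^{-\eta}_{T-t}$. This proves \eqref{eq:window}.

Consider the event $U_t=\{Z_t\le(1-\eta/3)\,b^0_{n(t)}\}$. On $U_t$,
\[
\bigl(D_t\,e^{n(t)\lambda(p)^+}\bigr)^p\ge e^{-(1-\eta/3)\ell}\qquad\text{for all }p\in[0,1].
\]
Apply Proposition~\ref{prop:escape} conditionally on $\mathcal G_t$, with $\sigma=\eta/(6K)$. This gives
\[
c\,e^{-(1-\eta/6)\ell}\,\Prob(U_t)\le\sum_{j=t}^{t+n(t)}\E D_j .
\]
Sum over $t$. Each $\E D_j$ occurs at most $C\ell$ times, and $\sum_j\E D_j\le3Te^{-\ell}$. Hence $\sum_t\Prob(U_t)\le CT\ell e^{-\eta\ell/6}$. Since $b^0_{n(t)}\le C\ell$ and $Z_t\ge0$, it follows that
\[
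\sum_t\E Z_t\ge(1-\eta/3)\sum_tb^0_{n(t)}-CT.
\]
Together with \eqref{eq:jensen} and \eqref{eq:window}, this gives \eqref{eq:goal}.

\emph{Case 2: $T>K\ell$ and $\lambda(0)\ge\eta$.} Taking $p=p_0$ in the definition of $b_n^{-\eta}$ gives
\begin{equation}\label{eq:Squad}
S^{-\eta}\le\frac{T^2}2\Bigl(\lambda(0)-\frac\eta2\Bigr)+\frac{T\ell}{p_0}\le\frac{T^2}2\lambda(0).
\end{equation}
Put $\gamma=(1-\eta/6)\lambda(0)$ and $\sigma=\eta\lambda(0)/12$. By (A4) and the continuity of $\underline g_L$, there are $L$ and $\beta\in(0,\alpha/2]$ with $\frac12\underline g_L(-\beta)\ge e^{\gamma L}$. Proposition~\ref{prop:linearize} gives $r$ such that $\E X^{-\beta}\le e^{-\beta\gamma L}$ for every block of length $L$ that starts at a distance in $(0,r]$.

Let $G=\{\max_{t\le T}D_t\le r\}$. On $G$, the variable $X$ of a block is the ratio of its final to its initial distance. Condition successively on the $i=\lfloor(T-t)/L\rfloor$ blocks after stage $t$, and use $D_{t+iL}\le1$. This gives
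\[
\E\bigl[D_t^\beta;\,G\bigr]\le\E\bigl[(D_t/D_{t+iL})^\beta;\,G,\ D_t>0\bigr]\le Ce^{-\beta\gamma(T-t)}.
\]
By Markov's inequality,
\[
\Prob\bigl(G\cap\{Z_t\le\gamma(T-t)-\sigma T\text{ for some }t\}\bigr)\le CTe^{-\beta\sigma T}.
\]
Now use \eqref{eq:tube} with $\varepsilon=\beta\sigma/2$, and note that $T>K\log(1/\delta_0)$ is large when $\delta_0$ is small. With probability at least $\frac18e^{-\varepsilon T}$, we therefore have $Z_t>\gamma(T-t)-\sigma T$ for all $t$. On this event,
\[
\sum_tZ_t\ge(1-\eta/3)\,\lambda(0)\,\frac{T^2}2-CT.
\]
The exponential bound in \eqref{eq:count} and \eqref{eq:Squad} now give \eqref{eq:goal}.
\end{proof}

\section{Irreducible processes}\label{sec:irr}

It remains to verify (A4). For products of independent random matrices, all directions grow at the same rate unless there is an invariant subspace \citep{FurstenbergKifer}. We prove a version of this for the controlled system. We assume the mixing condition
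\begin{equation}\label{eq:mixing}
C_0^{-1}\pi\le P^s(\cdot\mid x)\le C_0\,\pi\qquad\text{for all }x\in\Xi,
\end{equation}
for some number of steps $s$, some $C_0$ and some probability measure $\pi$. It implies (A2).

\begin{definition}[Irreducibility]
A field of subspaces $V(x)\subset\R^m$ with Borel graph is \emph{invariant} if
\[
A(x,\omega)V(x)\subset V\bigl(F(x,\omega)\bigr)+\im B(x,\omega)
\]
for every $x$ and almost every $\omega$. The process is \emph{irreducible} if, for every invariant field that is not identically $\{0\}$, the right-hand side equals $\R^m$ for $\pi$-almost every $x$ and almost every $\omega$.
\end{definition}

\begin{theorem}\label{thm:irr}
Assume {\rm(A3)} and \eqref{eq:mixing}. If the process is irreducible, then {\rm(A4)} holds. If $k=m-1$, the process is irreducible.
\end{theorem}

\begin{proof}
We begin with the second claim. Let $V$ be invariant and $V(x)\ne\{0\}$. By \eqref{eq:transversal}, almost surely $AV(x)\not\subset\im B$, and so $V(F(x,\omega))\not\subset\im B$. Thus $V(F(x,\omega))\neq\{0\}$, and since $\im B$ is a hyperplane, $V(F(x,\omega))+\im B=\R^m$. Iterating $s$ times and using \eqref{eq:mixing} shows that $V\ne\{0\}$ holds $\pi$-almost everywhere. This proves irreducibility.

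For the first claim, fix $p\in[0,1]$ and omit it from the notation. By Proposition~\ref{prop:bellman}, the limit $\underline\lambda=\lim\frac1n\log\underline g_n$ exists, and $-\infty<\underline\lambda\le\lambda$. Let $\varepsilon>0$ and $\gamma=\underline\lambda+\varepsilon$.

\emph{Slow directions.} Define an increasing sequence of gauges by
\[
\psi_0=|h|,\qquad\psi_{n+1}=\max\bigl\{|h|,\ e^{-\gamma}\mathcal B\psi_n\bigr\}.
\]
Let $\psi$ be its limit. By induction, $g_n\le e^{\gamma n}\psi_n\le e^{\gamma n}\psi$.

Suppose that $\psi_{n+1}(x,h)>1$ for all $x$ and all $|h|=1$. Then $\mathcal B\psi_n=e^\gamma\psi_{n+1}\ge e^\gamma\psi_n$, and iterating gives $\underline\lambda\ge\gamma$, which is false. So the decreasing compact sets $\{(x,h)\colon\psi_n(x,h)=|h|=1\}$ are non-empty, and they have a common point. Consequently the cones $W(x)=\{h\colon\psi(x,h)<\infty\}$ are not all trivial.

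The functions $\psi_n$ are continuous and increase with $n$, and $\psi_n(\cdot,Ah+Bu)\ge c|u|-C|h|$. Hence their minima over $u$ increase to the minimum for $\psi$. Monotone convergence gives $\mathcal B\psi\le e^\gamma\psi$. So for $h\in W(x)$, almost surely some $Ah+Bu$ lies in $W(F(x,\omega))$. The field $V=\operatorname{span}W$ is therefore invariant, and its graph is $\sigma$-compact. By irreducibility, for $\pi$-almost every $x$, almost every $\omega$ and every $h$,
\begin{equation}\label{eq:steer}
\text{some }Ah+Bu\text{ is a sum of at most $m$ vectors in }W(F(x,\omega)).
\end{equation}

\emph{The case $p>0$.} Suppose $\gamma<\lambda$. Since $\overline g_n\ge e^{\lambda n}$, we have $g_n/\overline g_n\to0$ pointwise on $W$. Controls can be added, so $g_n^p$ is subadditive in $h$. By \eqref{eq:steer}, the Bellman equation and dominated convergence, $g_{n+1}(x,e_i)/\overline g_n\to0$ for $\pi$-almost every $x$ and each coordinate vector $e_i$. These ratios are bounded. Using the zero control for the first $s$ steps, we obtain from \eqref{eq:mixing}
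\[
\overline g_{n+1+s}^{\,p}\le C\sum_{i=1}^m\int g_{n+1}(x,e_i)^p\,\pi(\mathrm dx)=o\bigl(\overline g_n^{\,p}\bigr).
\]
This forces $\lambda=-\infty$, a contradiction. Hence $\lambda\le\underline\lambda+\varepsilon$.

\emph{The case $p=0$.} Put $\gamma'=\underline\lambda-\varepsilon$ and $f_n=\frac1n\log g_n-\gamma'$. By continuity in $p$ and supermultiplicativity, there is $\beta\in(0,\alpha/2]$ with $\underline g_n(-\beta)\ge ce^{\gamma'n}$ for all $n$. For $h\ne0$ and any control, the variable $Y=e^{-\gamma'n}|h_n|$ then satisfies
\[
\E\log(1+Y)\le\E\log Y+\beta^{-1}\E Y^{-\beta}\le\E\log Y+C|h|^{-\beta}.
\]
Since $\log\sum_iY_i\le\sum_i\log(1+Y_i)$, adding controls gives
\begin{equation}\label{eq:subadd}
f_n\Bigl(x,\sum_ic_ih^{(i)}\Bigr)\le\sum_i\Bigl(f_n(x,h^{(i)})+\frac Cn|h^{(i)}|^{-\beta}\Bigr)\qquad\text{for }|c_i|\le1,\ h^{(i)}\ne0.
\end{equation}
On $W$ we have $\limsup f_n\le2\varepsilon$, and the $f_n$ are uniformly bounded above on bounded sets. By \eqref{eq:steer}, \eqref{eq:subadd}, the Bellman equation and Fatou's lemma, $\limsup f_n(x,e_i)\le2m\varepsilon$ for $\pi$-almost every $x$. Use the zero control for $s$ steps and \eqref{eq:subadd} once more:
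\[
\frac1n\log\overline g_{n+s}\le\gamma'+C_0\sum_{i=1}^m\int f_n(x,e_i)^+\,\pi(\mathrm dx)+\frac Cn .
\]
Hence $\lambda\le\underline\lambda+2C_0m^2\varepsilon$.

In both cases, letting $\varepsilon\to0$ gives $\lambda=\underline\lambda$.
\end{proof}

\subsection{An explicit example}

Let $\Gamma=\mathbb Z+e^{i\pi/3}\mathbb Z$ and $\Xi=\mathbb C/\Gamma$. For $M\in\Gamma\setminus\{0\}$ and $\varrho=1/10$, consider
\begin{equation}\label{eq:example}
\xi_t=M\xi_{t-1}+\varrho\,e^{2\pi i\omega_t}\pmod\Gamma,\qquad\omega_t\in\R/\mathbb Z.
\end{equation}
Here $m=2$ and $k=1$, and $|M|^2$ takes the values $1,3,4,7,9,\dots$

\begin{proposition}\label{prop:example}
The process \eqref{eq:example} satisfies {\rm(A1)--(A4)} and \eqref{eq:mixing}. Its exponents are
\[
\lambda(p)=\log|M|+\log\|\cos2\pi\omega\|_p,\qquad\text{so that}\quad\lambda(0)=\log\frac{|M|}2,\quad\lambda(1)=\log\frac{2|M|}\pi .
\]
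For fixed $\delta$ and $T\to\infty$,
\[
\log N(T,\delta)\sim
\begin{cases}
T\log T&\text{if }|M|=1,\\
p_*^{-1}\,T\log T&\text{if }|M|=\sqrt3,\\
\frac12\log(|M|/2)\,T^2&\text{if }|M|>2,
\end{cases}
\]
where $p_*\approx0.466$ solves $\|\cos2\pi\omega\|_p=1/\sqrt3$.
\end{proposition}

\begin{proof}
Condition (A1) is clear. At a non-zero frequency $\chi$ of the dual lattice, the Fourier coefficient of $P^s(\cdot\mid x)$ has modulus
\[
\prod_{j=0}^{s-1}\bigl|J_0(2\pi\varrho|M|^j|\chi|)\bigr|\le\min\bigl\{\theta,\,C|\chi|^{-1/2}\bigr\}^s
\]
for some $\theta<1$, where $J_0$ is the Bessel function. The sum over $\chi\ne0$ tends to $0$ as $s\to\infty$. So the $s$-step densities converge uniformly to the uniform density, which gives \eqref{eq:mixing} and (A2).

Let $v=M(x'-x)$ with $0<|v|\le\varrho$, and let $\vartheta$ be the uniformly distributed angle between $v$ and $e^{2\pi i\omega}$. Then
\[
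\dist\bigl(F(x,\omega),F(x',\Omega)\bigr)=\bigl||\varrho e^{2\pi i\omega}-v|-\varrho\bigr|\ge\frac23|v|\,\Bigl|\cos\vartheta-\frac{|v|}{2\varrho}\Bigr|.
\]
Since $|v|/(2\varrho)\le1/2$, this gives (A3) with $\alpha=1/2$.

The control can remove exactly the component of $Mh$ tangent to the circle. Thus $\mathcal B_pg_0=|M|\,\|\cos2\pi\omega\|_p\,g_0$, and so $g_n=(|M|\,\|\cos2\pi\omega\|_p)^n|h|$. This proves (A4) and the formula for $\lambda$, which is strictly increasing. Corollary~\ref{cor:phase} gives the asymptotics.
\end{proof}

\begin{remark}
All processes \eqref{eq:example} mix exponentially fast, so mixing does not determine the phase. Neither does the presence of expansion: the Lipschitz constant is $\kappa=|M|$, and \eqref{eq:old} gives $\frac12T^2\log|M|$ for the logarithm of the tree size whenever $|M|>1$. The true threshold is $|M|=2$. For $|M|=\sqrt3$, the effective dimension $1/p_*\approx2.14$ of the scalar noise exceeds the dimension of the state space.
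\end{remark}

\section{Conclusion}

For the processes covered by Theorem~\ref{thm:main}, the branching numbers \eqref{eq:new} are optimal on the logarithmic scale among all scenario trees. Node-dependent branching does not improve the leading term. Nor does replacing the nested distance by the weaker requirement that all Lipschitz programs have nearly correct values. An error at an early stage has to be paid for only to the extent that later noise cannot correct it without anticipation, and the exponents $\lambda(p)$ measure this.

Three questions remain open. At the critical point $|M|=2$ of the example, the theorem places $\log N$ strictly between the orders $T\log T$ and $T^2$, but does not give its exact order. For reducible processes we expect a formula involving several exponents. Finally, unbounded state spaces need a separate analysis, because our coupling uses that a failed correction has bounded cost.

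\end{document}
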